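\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Limitations of Approximate LTI Koopman Modeling\\
with Linear State Read-Out: Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heeg and Worthmann showed that a directionally excitable control system is affine if it has an exact linear time-invariant (LTI) Koopman representation containing the coordinate maps. We extend this theorem to inexact models and to systems without any controllability property. Consider Lipschitz dynamics in $\R^n$ and an LTI Koopman model of any dimension with linear state read-out. Let $\eps$ bound its worst-case prediction error over bounded inputs, a short horizon, and a ball of initial states. We prove that the trajectories starting in a smaller ball are within $O(\eps^{1/(n+1)})$ of those of a system that has an exact representation. Under directional excitability, they are within $O(\eps)$ of those of an affine system, and the vector field is within $O(\sqrt{\eps})$ of an affine one. Lifting then gains at most a factor that is controlled by an excitation margin and is independent of the observables. All three exponents are optimal.
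\end{abstract}

\section{Introduction}

Koopman methods study a nonlinear system through the linear evolution of functions of its state, called observables~\cite{mezic,survey}. For systems with inputs, a widely used variant lifts the state to a vector of observables, propagates this vector by a linear time-invariant (LTI) system, and reads out the state by a linear map~\cite{proctor,korda}. The prediction is affine in the input, which makes convex predictive control possible.

Such models are rarely exact~\cite{bruder,iacob}. Heeg and Worthmann~\cite[Thm.~1]{HW} proved that if a directionally excitable system has an exact LTI Koopman representation containing the coordinate maps, then the dynamics and all observables are affine. Shang, Haseli, Cort\'es, and Zheng~\cite{shang} treated discrete-time systems without a controllability assumption. There, exactness corresponds to a cascade in which an autonomous nonlinear subsystem drives a linear controlled one. Lie bracket conditions for exact liftings are given in~\cite{deka,bartzioka}. These results do not say what follows from a model that is merely accurate, as identified models are. The error analyses in \cite[Sec.~IV]{HW} and~\cite{haseli}, in turn, concern a given choice of observables. Constructing approximate cascades and relating them to the prediction error are listed as future work in~\cite{shang}.

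In this paper, we prove a sharp quantitative version of the theorem of Heeg and Worthmann. We consider continuous-time Lipschitz dynamics in $\R^n$, not necessarily control affine, with bounded inputs on a short horizon. Let $\Delta_k$ be the worst-case distance, measured along trajectories from a ball, to the cascades whose linear part has dimension~$k$. If some LTI Koopman model with linear read-out has worst-case error at most $\eps$ on a larger ball, then, in normalized units,
\[
\Delta_0\Delta_1\cdots\Delta_n\le\Gamma\eps .
\]
The constant $\Gamma$ depends only on $n$, the Lipschitz constant, and the radii. Hence, without any controllability assumption, the system is within $O(\eps^{1/(n+1)})$ of one that has an exact representation. Directional excitability keeps the first $n$ factors away from zero. The distance $\Delta_n$ to the affine systems is then $O(\eps)$, and Lipschitz observables that are predicted well are nearly affine. The limit $\eps\to0$ gives back \cite[Thm.~1]{HW}. Quadratic systems show that these rates cannot be improved.

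The proof starts from an idea of \cite{HW,shang}: the dynamics must be affine along every direction that the input reaches. For inexact models, a direction may be reached only weakly, and the error cannot be differentiated. We therefore work with flows and with ratios of consecutive widths of the set of input responses. Singular values of the controllability matrix play a similar role in the work of Boley and Lu~\cite{boley} on nearly uncontrollable linear systems. We also use a doubling argument from the stability theory of homomorphisms~\cite{hyers,kazhdan} and an integration by parts familiar from averaging~\cite{sanders}.

Section~\ref{sec:setting} defines the models and distances. Section~\ref{sec:main} states the main theorem and relates it to directional excitability. Section~\ref{sec:bias} derives bounds on the modeling bias and shows sharpness, and Section~\ref{sec:conclusion} concludes. The main theorem is proved in the appendix.

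\medskip
\noindent\textbf{Notation}:
We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the associated vector and operator norms. The unit vectors are $\mathbf e_i$, the identity is $I$, and $Df$ is the Jacobian of~$f$. The range and the smallest singular value of a matrix $G$ are $\ran G$ and $s_{\min}(G)$. The symbol $O(a)$ stands for a quantity whose norm is at most a constant times~$a$. The dependence of the constant is specified where the symbol is used.

\section{Problem Setting}\label{sec:setting}

We first recall exact representations and the systems that admit them, and then introduce inexact models. Consider
\begin{equation}\label{eq:sys}
\dot x(t)=\tilde f(x(t),u(t)),
\end{equation}
where $\tilde f:\R^n\times\R^m\to\R^n$ is continuous, and Lipschitz in $x$ on bounded sets. Solutions are denoted by $x(t;x^0,u)$, and $f:=\tilde f(\cdot,0)$. The Koopman generator acts on $\psi\in\mathcal C^1(\R^n)$ by $\cL_u\psi=\langle\nabla\psi,\tilde f(\cdot,u)\rangle$. The next definition combines Definition~1 and Assumption~1 of~\cite{HW}.

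\begin{definition}[Exact representation]\label{def:exact}
An exact LTI Koopman representation of System~\eqref{eq:sys} is a vector space $\V\subset\mathcal C^1(\R^n)$ containing the coordinate maps, together with a linear map $\mathcal B:\V\to\R^m$, such that $\cL_u\psi\in\V$ and
$\cL_u\psi=\cL_0\psi+\langle\mathcal B\psi,u\rangle$
for all $\psi\in\V$ and $u\in\R^m$.
\end{definition}

\begin{definition}[Cascade]\label{def:cascade}
A system $\dot y=h(y)+Hu$ with locally Lipschitz $h$ is a cascade of order $k$ if there are a $k$-dimensional subspace $W\subset\R^n$ and a linear map $F:W\to W$ such that $\ran H\subset W$ and
\begin{equation}\label{eq:cascade}
h(y+w)=h(y)+Fw\quad\text{for all }y\in\R^n,\ w\in W.
\end{equation}
It is regular if $h$ is of class $\mathcal C^\infty$ and globally Lipschitz.
\end{definition}

This is the continuous-time form of the control-affine preserved structure of~\cite{shang}. Cascades of order $n$ are the affine systems, and cascades of order $0$ are the autonomous ones. Differentiation shows that, for $w\in W$,
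\begin{multline}\label{eq:response}
y(t;y^0+w,u)=y(t;y^0,0)+e^{tF}w\\
+\int_0^te^{(t-s)F}Hu(s)\,ds .
\end{multline}
The following fact is essentially contained in \cite[Thm.~1, Rem.~2]{HW} and, for discrete time, in~\cite{shang}. We include a short proof.

\begin{proposition}\label{prop:exact}
A system with an exact representation $\V$ is a cascade, and for each $\psi\in\V$ there is a linear map $\alpha_\psi:W\to\R$ with
\begin{equation}\label{eq:along}
\psi(x+w)=\psi(x)+\alpha_\psi(w),\quad x\in\R^n,\ w\in W.
\end{equation}
Conversely, every regular cascade has an exact representation.
\end{proposition}
\begin{proof}
Applying Definition~\ref{def:exact} to the coordinate maps gives $\tilde f(x,u)=f(x)+Gu$ with $f_i\in\V$. Let $W$ be the subspace of all $w$ such that $\langle\nabla\psi,w\rangle$ is constant for each $\psi\in\V$. Then $\ran G\subset W$, and \eqref{eq:along} holds. For $w\in W$, the vector $Fw:=Df(x)w$ does not depend on $x$, so \eqref{eq:cascade} holds for~$f$. Since $\nabla\psi(x+w)=\nabla\psi(x)$,
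\begin{equation}\label{eq:shift}
\cL_0\psi(x+w)-\cL_0\psi(x)=\langle\nabla\psi(x),Fw\rangle .
\end{equation}
The left side is constant because $\cL_0\psi\in\V$. Hence $Fw\in W$.

For a regular cascade, let $\V$ consist of all $\psi\in\mathcal C^\infty(\R^n)$ that satisfy \eqref{eq:along} for some linear~$\alpha_\psi$. This space contains the affine functions. It is invariant under $\cL_0$ by \eqref{eq:shift}, and $\cL_u\psi=\cL_0\psi+\alpha_\psi(Hu)$.
\end{proof}

To measure errors, fix a radius $R>0$, a margin $\varrho>0$, an input bound $\bar u>0$, and a horizon $T>0$. Set
\[
X_j:=\{x\in\R^n\mid\|x\|\le R+j\varrho\},\qquad X:=X_0 .
\]
Let $U:=\{u\in\R^m\mid\|u\|\le\bar u\}$, and let $\cU$ be the set of measurable functions $[0,\infty)\to U$.

\begin{assumption}[Short horizon]\label{ass:horizon}
There is $\ell>0$ such that, for all $x,y\in X_4$ and $u\in U$,
\[
T\|\tilde f(x,u)\|\le\varrho,\quad
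T\|\tilde f(x,u)-\tilde f(y,u)\|\le\ell\|x-y\| .
\]
\end{assumption}

Every system \eqref{eq:sys} satisfies this for small $T$, and a model that is accurate on a long horizon is also accurate on a shorter one. For $j\le3$, solutions starting in $X_j$ stay in $X_{j+1}$ up to time~$T$.

\begin{definition}[LTI predictor]\label{def:predictor}
An LTI predictor for $\psi:X_4\to\R^p$ on $Y\subset X_3$ consists of an arbitrary map $\Phi:[0,T]\times Y\to\R^p$ and a kernel $K\in L^1([0,T],\R^{p\times m})$. Its error is the supremum of
\[
\Big\|\psi(x(t;x^0,u))-\Phi(t,x^0)-\int_0^tK(t-s)u(s)\,ds\Big\|
\]
over $x^0\in Y$, $u\in\cU$, and $t\in[0,T]$. For $\psi(x)=x$, we call it a state predictor.
\end{definition}

Every LTI Koopman model
\begin{equation}\label{eq:model}
\dot{\hat z}=A\hat z+Bu,\quad\hat z(0)=z(x^0),\quad\hat x=C\hat z
\end{equation}
is a state predictor, with $\Phi(t,x^0)=Ce^{tA}z(x^0)$ and $K(t)=Ce^{tA}B$. The lifting $z$ need not be continuous, and its components need not span an invariant space. It may also take values in a Banach space, provided that $A$ generates a strongly continuous semigroup and $B$ and $C$ are bounded.

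\begin{definition}[Distances]\label{def:distance}
The deviation of a regular cascade from System~\eqref{eq:sys} is the supremum of $\|x(t;x^0,u)-y(t;x^0,u)\|$ over $x^0\in X$, $u\in\cU$, and $t\in[0,T]$. Its infimum over the regular cascades of order $k$ is denoted by~$\Delta_k$. The excitation margin is
\[
\kappa:=\varrho^{-n}\Delta_0\Delta_1\cdots\Delta_{n-1}.
\]
\end{definition}

Thus $\Delta_n$ is the best accuracy achievable by an affine model without lifting. The margin $\kappa$ measures the distance to the cascades in which some state direction is unaffected by the input.

\section{On Approximate LTI Koopman Representations}\label{sec:main}

We now state the main theorem and then give conditions under which the factors of $\kappa$ are bounded below. The proof constructs one cascade of each order $k=0,\dots,n$, with bounds on their deviations whose product telescopes. It is given in the appendix.

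\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:horizon} hold, and let System~\eqref{eq:sys} have a state predictor on $X_3$ with error at most $\eps>0$. The following holds with a constant $\Gamma$ that depends only on $n$, $\ell$, and $R/\varrho$.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:product}
\Delta_0\Delta_1\cdots\Delta_n\le\Gamma\varrho^n\eps .
\end{equation}
Moreover, some regular cascade, and thus a system with an exact representation, has deviation at most $\Gamma\varrho\,(\eps/\varrho)^{1/(n+1)}$.
\item If $\kappa>0$, there is an affine system $\dot y=Fy+Hu+d$ that has deviation at most $\Gamma\eps/\kappa$ and satisfies, on $X\times U$,
\begin{equation}\label{eq:field}
T\|\tilde f(x,u)-Fx-Hu-d\|\le\Gamma\sqrt{\varrho\eps/\kappa}.
\end{equation}
\item Let $\kappa>0$. If $\psi:X_4\to\R$ is $\lambda$-Lipschitz and has an LTI predictor on $X_3$ with error at most $\eps_\psi$, then $\psi$ differs on $X$ from an affine function by at most $\Gamma(\eps_\psi+\lambda\eps)/\kappa$.
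\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sigma}
The proof shows that, in (ii) and (iii), $\kappa$ may be replaced by $\sigma_n/\varrho$, where
\[
\sigma_n:=\min_{\|c\|=1}\ \sup\ |\langle c,x(t;x^0,u)-x(t;x^0,0)\rangle|
\]
and the supremum is over $x^0\in X$, $u\in\cU$, and $t\le nT/(n+1)$. Simulations give lower bounds for this number. If $p\ge n$ such differences form the columns of a matrix $Z$, then $\sigma_n\ge s_{\min}(Z)/\sqrt p$.
\end{remark}

For the rest of this section, we turn to the class studied in~\cite{HW}, namely
\begin{equation}\label{eq:const}
\dot x=f(x)+Gu
\end{equation}
with $f\in\mathcal C^1(\R^n,\R^n)$ and $G\in\R^{n\times m}$ of rank~$m$.

\begin{assumption}[Directional excitability~\cite{HW}]\label{ass:exc}
There is an invertible matrix $S=[v^1\,\cdots\,v^n]$ whose first $m$ columns are those of $G$ and whose other columns have the form $v^i=Df(x^i)v^j$ with $x^i\in\R^n$ and $j<i$.
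\end{assumption}

This assumption gives a positive margin, with a bound that is uniform in the system.

\begin{proposition}\label{prop:exc}
Let System~\eqref{eq:const} satisfy Assumptions~\ref{ass:horizon} and~\ref{ass:exc}, and let $X$ contain the balls of radius $s_0>0$ around the points~$x^i$. Let $\mu$ be a modulus of continuity of $Df$ on~$X$. Then $\kappa\ge\kappa_0>0$, where $\kappa_0$ depends only on $n,\ell,\varrho,T,\bar u,s_0,\mu$, and $\|S^{-1}\|$.
\end{proposition}
\begin{proof}
Here, $O$-constants depend only on $n,\ell,\varrho,T,\bar u$. Take a regular cascade of order $k<n$ with deviation at most $\Delta\in(0,\varrho]$. It suffices to bound $\Delta$ from below. Let $Q$ be the orthogonal projection onto $W$, and let $P:=I-Q\ne0$.

For $x\in X$ and constant $u\in U$, we have $x(t;x,u)=x+t(f(x)+Gu)+O(t^2)$. By \eqref{eq:response}, $Py(t;x+w,u)=Py(t;x,0)$ for $w\in W$. Hence, if also $x+w\in X$,
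\[
t\,\|P(f(x+w)-f(x)+Gu)\|\le2\Delta+O(t^2).
\]
Choose $t=T\sqrt{\Delta/\varrho}$. With $w=0$, we get $\|PG\|=O(\sqrt\Delta)$. With $u=0$, $x=x^i$, and $\|w\|=s\le\min\{s_0,1\}$, we get
\[
\|P\,Df(x^i)\,Q\|=O(\zeta),\qquad\zeta:=\sqrt\Delta/s+\mu(s).
\]
Assumption~\ref{ass:horizon} gives $\|G\|=O(1)$ and $\|Df(x^i)\|=O(1)$, so $\|v^j\|=O(1)$ for all~$j$. The identity
\[
Pv^i=P\,Df(x^i)\,Qv^j+P\,Df(x^i)\,Pv^j
\]
and induction on $i$ yield $\|PS\|=O(\zeta)$. Therefore
$1=\|P\|\le\|PS\|\|S^{-1}\|=O(\zeta\|S^{-1}\|)$.
Fix $s$ so small that the term $\mu(s)$ contributes at most $1/2$ to the right side. The remaining term gives the lower bound on~$\Delta$.
\end{proof}

\begin{remark}\label{rem:recover}
Theorem~\ref{thm:main} contains the nontrivial direction of \cite[Thm.~1]{HW} as a limiting case. Let System~\eqref{eq:const} be directionally excitable and have an exact representation~$\V$. Choose $R$ large and then $T$ small, so that Proposition~\ref{prop:exc} applies. By \eqref{eq:response} and \eqref{eq:along}, the state and every $\psi\in\V$ have predictors with zero error. Letting $\eps\to0$ in (ii) and (iii) shows that $f$ and $\psi$ are affine on $X$, and $R$ can be taken arbitrarily large.
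\end{remark}

Even without directional excitability, the rank of $G$ improves the exponent in Theorem~\ref{thm:main}~(i).

\begin{proposition}\label{prop:rank}
Let System~\eqref{eq:const} satisfy Assumption~\ref{ass:horizon}. Then
\[
\Delta_k\ge c_G:=\frac{T\bar u\,s_{\min}(G)}{8(1+\ell)}\quad\text{for all }k<m.
\]
Consequently, in the situation of Theorem~\ref{thm:main},
\[
\min_k\Delta_k\le\big(\Gamma\varrho^nc_G^{-m}\eps\big)^{1/(n-m+1)}.
\]
\end{proposition}
\begin{proof}
Given a regular cascade of order $k<m$, choose a constant input with $\|u\|=\bar u$ and $Gu\perp W$. Let $\xi(t):=x(t;0,u)-x(t;0,0)$ and $L:=\ell/T$. Gr\"onwall's inequality gives $\|\xi(t)\|\le te^{Lt}\|Gu\|$, and so
\[
\|\xi(t)-tGu\|\le\tfrac12Lt^2e^{Lt}\|Gu\| .
\]
For $t=T/(2+2\ell)$, the right side is at most $t\|Gu\|/2$. Thus $\dist(\xi(t),W)\ge t\|Gu\|/2\ge2c_G$. The corresponding difference for the cascade lies in $W$ by \eqref{eq:response}, so the deviation is at least~$c_G$. The second claim follows from \eqref{eq:product}.
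\end{proof}

\section{LTI Modeling Bias}\label{sec:bias}

We now bound the error that remains after optimizing over all observables. For $Y\subset X_3$, let $\eps^\star(Y)$ be the infimum of the errors on $Y$ of all finite-dimensional models \eqref{eq:model} with $Cz(x)=x$ on~$Y$.

\begin{proposition}\label{prop:bias}
Let Assumption~\ref{ass:horizon} hold. Then $\eps^\star(Y)$ equals the infimum of the errors of all state predictors on $Y$, and
\[
\eps^\star(X)\le\min_k\Delta_k,\qquad\eps^\star(X_3)\ge\kappa\Delta_n/\Gamma .
\]
\end{proposition}
\begin{proof}
Take a state predictor with finite error. We may set $\Phi(0,x)=x$ and, at an arbitrarily small cost, replace $K$ by a polynomial. The functions
\[
t\mapsto x(t;x^0,u)-\int_0^tK(t-s)u(s)\,ds
\]
then have a common Lipschitz constant. Hence their Bernstein polynomials on $[0,T]$ converge to them uniformly in $t$, $x^0$, and~$u$. The Bernstein operator is linear, does not increase the supremum norm, and preserves the value at $t=0$. So, again at an arbitrarily small cost, we may assume
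\[
\Phi(t,x)=\sum_{i=0}^p\frac{t^i}{i!}z^i(x),\qquad K(t)=\sum_{i=0}^p\frac{t^i}{i!}B_i
\]
with $z^0(x)=x$. This predictor is realized by the model $\dot{\hat z}^i=\hat z^{i+1}+B_iu$, $0\le i\le p$, with $\hat z^{p+1}:=0$ and $\hat x=\hat z^0$. This proves the first claim.

By \eqref{eq:response}, each regular cascade defines a state predictor on $X$ whose error is its deviation. This gives the upper bound. The lower bound is \eqref{eq:product}.
\end{proof}

For $\kappa>0$, we obtain
\[
\eps^\star(X)\le\Delta_n\le(\Gamma/\kappa)\,\eps^\star(X_3).
\]
Up to the change of domain, no choice of observables improves on the best affine model by more than the factor~$\Gamma/\kappa$. By \eqref{eq:field}, $\eps^\star(X_3)$ is then positive unless $\tilde f$ is affine on $X\times U$.

The residual of the generator identity is bounded from above in \cite[Sec.~IV]{HW}. Here is a bound from below.

\begin{proposition}\label{prop:residual}
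Let Assumption~\ref{ass:horizon} hold. Consider a model \eqref{eq:model} with $z\in\mathcal C^1(\R^n,\R^N)$ and $Cz(x)=x$, and let
$r(x,u):=Dz(x)\tilde f(x,u)-Az(x)-Bu$. Then
\[
\sup_{X_4\times U}\|r\|\int_0^T\|Ce^{tA}\|\,dt\ge\kappa\Delta_n/\Gamma .
\]
\end{proposition}
\begin{proof}
By variation of constants,
\[
x(t)-\hat x(t)=\int_0^tCe^{(t-s)A}r(x(s),u(s))\,ds .
\]
So the left side of the claim is at least $\eps^\star(X_3)$.
\end{proof}

The next two examples establish sharpness. In both, $R=\varrho=T=\bar u=1$, so that $X_4$ has radius~$5$, and all constants depend only on~$n$.

\begin{example}[Trajectory estimates]\label{ex:chain}
Let $1\le m\le n$ and $E:=[\mathbf e_1\,\cdots\,\mathbf e_m]$. Define the matrix $N$ by $N\mathbf e_i=\mathbf e_{i+1}$ for $m\le i<n$ and $N\mathbf e_i=0$ otherwise. For $a,\beta\in(0,1/31]$, consider
\[
\dot x=a\,g(x)+\beta Eu,\qquad g(x):=Nx+x_n^2\mathbf e_n .
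\]
Assumption~\ref{ass:horizon} holds with $\ell=1$, and Assumption~\ref{ass:exc} holds with $x^i=0$.

\emph{An accurate predictor.} Take $\Phi(t,x^0)=\bar x(t):=x(t;x^0,0)$ and $K(t)=\beta e^{atN}E$. Let $v(t):=\int_0^tK(t-s)u(s)\,ds$. Since $\mathbf e_n^\top N^iE=0$ for $i<n-m$, we have $v_n=O(\beta a^{n-m})$. Since $N\mathbf e_n=0$, the prediction error $x-\bar x-v$ equals $\xi\mathbf e_n$, where
\[
\dot\xi=a(x_n+\bar x_n)(v_n+\xi),\qquad\xi(0)=0.
\]
By Gr\"onwall's inequality, the error on $X_3$ is less than
\[
\eps:=c_1\beta a^{n-m+1}
\]
for a suitable constant~$c_1$. By Proposition~\ref{prop:bias}, the same is true for some finite-dimensional model.

\emph{Distances to cascades.} Proposition~\ref{prop:rank} gives $\Delta_k\ge\beta/16$ for $k<m$. We claim that there is $c_2>0$ with $\Delta_k\ge c_2a$ for all $k\ge m$, all $\beta$, and all sufficiently small~$a$. Otherwise, there are parameters $a_\nu\to0$ and $\beta_\nu$, and cascades of a fixed order $k\ge m$ with deviation $o(a_\nu)$. After passing to a subsequence, the orthogonal projections $Q_\nu$ onto their subspaces $W_\nu$ converge to the projection onto a $k$-dimensional subspace~$W$.

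Let $w\in W$ and $y\in\R^n$ have norm at most $1/2$, and put $w^\nu:=Q_\nu w$. On $X$, we have $x(1;x^0,0)=x^0+ag(x^0)+O(a^2)$. Comparing with \eqref{eq:response} gives
\[
g(y+w^\nu)-g(y)=a_\nu^{-1}(e^{F_\nu}w^\nu-w^\nu)+o(1).
\]
The first term on the right lies in $W_\nu$ and does not depend on~$y$. In the limit,
\[
g(y+w)-g(y)=Nw+(2y_nw_n+w_n^2)\mathbf e_n
\]
lies in $W$ and does not depend on~$y$. Hence $w_n=0$ and $Nw\in W$ for all $w\in W$. It follows that $w_{n-i}=(N^iw)_n=0$ for $0\le i\le n-m$. Thus $k\le m-1$, a contradiction.

\emph{Consequences.} For small $a$ and some $c>0$, we obtain the following.
\begin{itemize}
\item If $m=1$, then $\kappa\Delta_n=\Delta_0\cdots\Delta_n\ge c\,\eps$ for every~$\beta$. So \eqref{eq:product} and the deviation bound in Theorem~\ref{thm:main}~(ii) are attained up to a constant.
\item If $m=1$ and $\beta=a$, then $\min_k\Delta_k\ge c\,\eps^{1/(n+1)}$. So the exponent in Theorem~\ref{thm:main}~(i) is optimal.
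\item If $\beta=1/31$, then $\min_k\Delta_k\ge c\,\eps^{1/(n-m+1)}$. So the exponent in Proposition~\ref{prop:rank} is optimal for every~$m$.
\end{itemize}
The lower bounds use only \eqref{eq:response}, and not the regularity of the cascades. By Proposition~\ref{prop:exact}, they therefore apply to the distance from any system with an exact representation.
\end{example}

\begin{example}[Vector field estimate]\label{ex:root}
For $a\in(0,1/5]$, the system
\[
\dot x_1=\tfrac12+\tfrac1{20}x_2+a\cos(x_1/a),\qquad\dot x_2=\tfrac1{20}u
\]
satisfies Assumption~\ref{ass:horizon} with $\ell=2$. Compare it with the affine system obtained by deleting the cosine. The second components of the solutions agree, and the first ones differ by $\int_0^ta\cos(x_1/a)\,ds$. Along solutions from $X_3$, the function $\nu:=\frac12+\frac1{20}x_2$ satisfies $\nu\ge1/4$ and $|\dot\nu|\le1$. Moreover,
\[
a\cos\frac{x_1}a=\frac{a^2}{\nu}\Big(\frac d{dt}\sin\frac{x_1}a-\cos^2\frac{x_1}a\Big).
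\]
Integration by parts shows that the difference is $O(a^2)$. So the affine system is a state predictor with error $\eps=O(a^2)$.

By Proposition~\ref{prop:exc}, the affine system has $\Delta_0,\Delta_1>0$. These distances change by $O(a^2)$ when the cosine is restored, so $\kappa$ stays bounded away from zero as $a\to0$. However, the cosine term takes the values $-a,a,-a$ at $x_1=-\pi a,0,\pi a$. Every affine map therefore differs from $f$ by at least $a$ somewhere in~$X$. Hence the exponent $1/2$ of $\eps$ in \eqref{eq:field} is optimal.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For Lipschitz dynamics on a short horizon, an accurate LTI Koopman model with linear state read-out exists only if the system is close to a cascade, and we have determined the optimal rate. With a positive excitation margin, an affine model without lifting achieves the same accuracy up to a factor that does not depend on the observables. The estimates concern worst-case errors and hold on a smaller ball than the one on which the model is accurate. We have not optimized the constant~$\Gamma$. Mean-square errors and nonlinear read-outs are not covered.

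\appendix

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
After rescaling state, time, and input, we may assume $\varrho=T=\bar u=1$. From now on, all constants, including those in $O(\cdot)$, depend only on $n$, $\ell$, and~$R$.

We replace $\tilde f(x,u)$ by $\tilde f(\pi(x),u)$, where $\pi$ is the nearest-point projection onto~$X_4$. This leaves the solutions from $X_3$ unchanged on $[0,1]$, and the bounds of Assumption~\ref{ass:horizon} now hold on $\R^n\times U$. In particular, $f$ has a global flow $\varphi_t$. For $|t|\le1$, the map $\varphi_t$ is $e^\ell$-Lipschitz and moves each point by at most~$|t|$.

Let $K$ be the kernel of the given predictor, and write
\[
\Lambda_tu:=\int_0^tK(t-s)u(s)\,ds .
\]
Subtracting the predictions for the inputs $u$ and $0$ eliminates $\Phi$ and gives
\begin{equation}\label{eq:super}
\|x(t;x^0,u)-\varphi_t(x^0)-\Lambda_tu\|\le2\eps
\end{equation}
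for $x^0\in X_3$, $u\in\cU$, and $t\in[0,1]$.

Let $\tau:=1/(n+1)$. For $1\le k\le n+1$, let $D_k$ be the set of all responses $x(t;x^0,u)-\varphi_t(x^0)$ with $x^0\in X$, $u\in\cU$, and $0\le t\le k\tau$. Define the Kolmogorov widths
\[
\sigma_k:=\min_{\dim V=k-1}\ \sup_{\xi\in D_k}\dist(\xi,V),
\]
where $V$ ranges over subspaces of $\R^n$, and set $\sigma_0:=1$. The minimum exists by compactness. We have $\sigma_k\le2$ and $\sigma_{n+1}=0$. The ratios
\[
\delta_k:=\frac{\eps+\sigma_{k+1}}{\eps+\sigma_k},\qquad0\le k\le n,
\]
are positive and satisfy
\begin{equation}\label{eq:telescope}
\delta_0\delta_1\cdots\delta_n=\frac{\eps}{\eps+1}\le\eps .
\end{equation}
Our aim is a cascade of order $k$ with deviation $O(\delta_k)$. Its linear part will come from the following elementary instance of the stability of homomorphisms, cf.~\cite{hyers,kazhdan}.

\begin{lemma}\label{lem:matrix}
Let $b>0$, and let $M_s$, $s\in[0,2b]$, be linear maps on a Euclidean space. Suppose that, for all $s,t\in[0,b]$,
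\[
\|M_s-I\|\le\tfrac1{10},\qquad\|M_{s+t}-M_sM_t\|\le\gamma .
\]
Then there is a linear map $F$ with $\|F\|\le1/b$ and $\|M_s-e^{sF}\|\le4\gamma$ for all $s\in[0,b]$.
\end{lemma}
\begin{proof}
Define $F:=b^{-1}\log M_b$ by the power series. Then $e^{bF}=M_b$ and $\|bF\|\le\ln(10/9)$, so $\|e^{sF}-I\|\le1/9$ on $[0,b]$. Let $E_s:=M_s-e^{sF}$ and $\bar E:=\sup_{s\le b}\|E_s\|<\infty$. For $s\in[0,b]$,
\[
E_{b+s}=(M_{b+s}-M_bM_s)+M_bE_s .
\]
Hence $\|E_t\|\le\gamma+1.1\bar E$ for all $t\in[0,2b]$. Moreover,
\[
M_s^2-e^{2sF}=2E_s+(M_s-I)E_s+E_s(e^{sF}-I).
\]
For $s\in[0,b]$, this gives
$1.7\|E_s\|\le\gamma+\|E_{2s}\|\le2\gamma+1.1\bar E$.
Taking the supremum yields $\bar E\le4\gamma$.
\end{proof}

The next lemma builds the linear part, the input matrix, and the drift of the cascade in turn.

\begin{lemma}\label{lem:parts}
There are constants $\delta_*\in(0,1/9]$ and $0<\theta\le b\le\tau/2$ with the following property. Let $1\le k\le n$ and $\delta:=\delta_k\le\delta_*$, and let $W$ be a $k$-dimensional subspace that attains~$\sigma_{k+1}$.
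\begin{enumerate}[(i)]
\item There is a linear map $F:W\to W$ with $\|F\|=O(1)$ such that
\[
\varphi_s(y+w)=\varphi_s(y)+e^{sF}w+O(\delta)
\]
whenever $s\in[0,b]$, $w\in W$, and $y,y+w\in X_2$.
\item There is a matrix $H$ with $\ran H\subset W$ and
\[
\int_0^b\|K(t)-e^{tF}H\|\,dt=O(\delta).
\]
\item There is an $O(1)$-Lipschitz map $h:\R^n\to\R^n$ that satisfies \eqref{eq:cascade} and whose flow is within $O(\delta)$ of $\varphi_t$ on $X_1$ for all $t\in[0,\theta]$.
\item If $k=n$, every $\psi$ as in Theorem~\ref{thm:main}~(iii) is within $O((\eps_\psi+\lambda\eps)/(\eps+\sigma_n))$ of an affine function on~$X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the orthogonal projection onto $W$, let $P:=I-Q$, and put $\eta:=\eps+\sigma_{k+1}>0$. From $\eta\le\delta(\eta+\sigma_k)$ and $\delta\le1/9$, we get
\begin{equation}\label{eq:eta}
\eps\le\eta\le\sigma_k/8,\qquad\eta/\sigma_k\le2\delta,\qquad\eta\le4\delta .
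\end{equation}
By \eqref{eq:super} and the choice of $W$,
\begin{equation}\label{eq:leak}
\|P\Lambda_tu\|\le2\eta\quad\text{for }u\in\cU,\ t\le(k+1)\tau .
\end{equation}

We first find inputs that steer the predictor along~$W$. The sets $\Lambda_t\cU$ are convex and symmetric. They increase with $t$, because an input can be delayed. Let $c\in W$ be a unit vector. The space $W\cap c^\perp$ has dimension $k-1$, and $D_k\subset D_{k+1}$. Hence
\begin{align*}
\sigma_k&\le\sup_{\xi\in D_k}\big(\|P\xi\|+|\langle c,\xi\rangle|\big)\\
&\le\sigma_{k+1}+2\eps+\sup_{u\in\cU}\langle c,\Lambda_{k\tau}u\rangle .
\end{align*}
By \eqref{eq:eta}, the support function of the convex set $Q\Lambda_{k\tau}\cU\subset W$ is at least $3\sigma_k/4$ on the unit sphere of~$W$. So this set contains the ball of radius $\sigma_k/2$ in~$W$.

Take an orthonormal basis $c^1,\dots,c^k$ of $W$ and inputs $u^i\in\cU$ that vanish after time $k\tau$ and satisfy $Q\Lambda_{k\tau}u^i=\sigma_kc^i/2$. For $w\in W$, define
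\[
u_w:=\frac2{\sigma_k}\sum_{i=1}^k\langle c^i,w\rangle u^i .
\]
The map $w\mapsto u_w$ is linear, and $Q\Lambda_{k\tau}u_w=w$. If $\|w\|\le r_0:=\sigma_k/(2\sqrt n)$, then $u_w\in\cU$. For such $w$ and $y\in X_2$, the point $x^0:=\varphi_{-k\tau}(y)$ lies in $X_3$, and \eqref{eq:super} and \eqref{eq:leak} give
\begin{equation}\label{eq:steer}
x(k\tau;x^0,u_w)=y+w+O(\eta).
\end{equation}

(\textit{i}) For $s\in[0,\tau]$, define the linear map $M_s:W\to W$ by $M_sw:=Q\Lambda_{k\tau+s}u_w$. Let $y$, $w$, and $x^0$ be as in \eqref{eq:steer}. Since $u_w$ vanishes after time $k\tau$, the estimates \eqref{eq:steer}, \eqref{eq:super}, and \eqref{eq:leak} yield
\begin{align*}
\varphi_s(y+w)&=x(k\tau+s;x^0,u_w)+O(\eta)\\
&=\varphi_s(y)+M_sw+O(\eta).
\end{align*}
Now let $w\in W$ be arbitrary with $y,y+w\in X_2$. Split the segment between these points into $O(1/\sigma_k)$ pieces of length at most $r_0$, and add the estimates. By linearity of $M_s$ and \eqref{eq:eta},
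\begin{equation}\label{eq:increment}
\varphi_s(y+w)=\varphi_s(y)+M_sw+O(\delta).
\end{equation}
Taking $y=0$ and $\|w\|\le1$ shows $\|M_s-I\|=O(s+\delta)$. The constants so far do not depend on $b$ or~$\delta_*$. We fix $b\le\tau/2\le1/4$ and $\delta_*\le1/9$ so small that $\|M_s-I\|\le1/10$ on $[0,b]$.

Let $s,t\in[0,b]$ and $\|w\|\le1$. Both $\varphi_t(0)$ and $\varphi_t(0)+M_tw$ have norm at most $2$ and thus lie in~$X_2$. Three applications of \eqref{eq:increment} give
\begin{align*}
M_{s+t}w&=\varphi_s(\varphi_t(w))-\varphi_s(\varphi_t(0))+O(\delta)\\
&=\varphi_s(\varphi_t(0)+M_tw)-\varphi_s(\varphi_t(0))+O(\delta)\\
&=M_sM_tw+O(\delta).
\end{align*}
Lemma~\ref{lem:matrix} and \eqref{eq:increment} now prove (\textit{i}).

(\textit{ii}) Let $s\in[0,b]$, and let $u\in\cU$ vanish after time~$b$. By \eqref{eq:super} and \eqref{eq:leak},
\[
x(b;0,u)=\varphi_b(0)+Q\Lambda_bu+O(\delta).
\]
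We have $\|\Lambda_bu\|\le2b+2\eps\le1$, so (\textit{i}) applies with $y=\varphi_b(0)$ and $w=Q\Lambda_bu$. Together with \eqref{eq:super}, it gives
\begin{align*}
\Lambda_{b+s}u&=\varphi_s(x(b;0,u))-\varphi_s(\varphi_b(0))+O(\delta)\\
&=e^{sF}Q\Lambda_bu+O(\delta).
\end{align*}
With $J_s(t):=K(t+s)-e^{sF}QK(t)$, this reads
\[
\int_0^bJ_s(t)u(b-t)\,dt=O(\delta).
\]
Choose for $u(b-t)$ the normalized $i$-th row of $J_s(t)$, or zero where this row vanishes. Summing over the $n$ rows, we obtain
\begin{equation}\label{eq:kernel}
\int_0^b\|J_s(t)\|\,dt=O(\delta)\quad\text{for all }s\in[0,b].
\end{equation}
Set $\tilde K(t):=e^{-tF}QK(t)$ and $H:=b^{-1}\int_0^b\tilde K(t)\,dt$. Then $\ran H\subset W$ and
\[
\tilde K(t+s)-\tilde K(t)=e^{-(t+s)F}QJ_s(t).
\]
Therefore, by \eqref{eq:kernel},
\begin{align*}
&\int_0^b\|\tilde K(t)-H\|\,dt\\
&\quad\le\frac2b\int_0^b\!\!\int_0^b\|\tilde K(t+s)-\tilde K(t)\|\,dt\,ds=O(\delta).
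\end{align*}
The claim follows from \eqref{eq:kernel} with $s=0$ and the identity
$K(t)-e^{tF}H=J_0(t)+e^{tF}(\tilde K(t)-H)$.

(\textit{iii}) Fix a smooth radial probability density $\chi$ on $W$ that is supported in the ball of radius $1/2$ and whose profile depends only on~$k$. Define
\[
h(y):=FQy+\int_W\big(f(Py+v)-Fv\big)\chi(v)\,dv .
\]
This map is $O(1)$-Lipschitz and satisfies \eqref{eq:cascade}. We do not estimate $h-f$ pointwise. Instead, we show that its integral along solutions is $O(\delta)$.

Fix $y\in X_1$ and write $p(s):=\varphi_s(y)$. The substitution $v=e^{sF}w+Qp(s)$ gives
\begin{equation}\label{eq:average}
h(p(s))-f(p(s))=\int_Wq_w(s)\,\omega_w(s)\,dw,
\end{equation}
where
\begin{align*}
q_w(s)&:=f(p(s)+e^{sF}w)-f(p(s))-Fe^{sF}w,\\
\omega_w(s)&:=e^{s\operatorname{tr}F}\chi(e^{sF}w+Qp(s)).
\end{align*}
Suppose that $\omega_w(s)\ne0$ for some $s\le b$. Then $w=e^{-sF}(v-Qp(s))$ with $\|v\|\le1/2$, and so $w+Qy=v+O(s)$. Hence there is a constant $\theta\in(0,b]$ such that $\omega_w$ vanishes on $[0,\theta]$ unless $w$ belongs to
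\[
\Omega:=\{w\in W\mid\|w+Qy\|\le1\}.
\]
Let $w\in\Omega$. Then $\omega_w$ and $\dot\omega_w$ are $O(1)$ on $[0,\theta]$. Also, $\|y+w\|\le\|Py\|+1$, so $y+w\in X_2$. By (\textit{i}), replacing $f(p(s)+e^{sF}w)$ by $f(\varphi_s(y+w))$ changes $q_w(s)$ by $O(\delta)$. For $t\le\theta$, it follows that
\begin{align*}
Z_w(t)&:=\int_0^tq_w(s)\,ds\\
&=\varphi_t(y+w)-\varphi_t(y)-e^{tF}w+O(\delta)=O(\delta),
\end{align*}
where the last step uses (\textit{i}) again. Integration by parts yields
\[
\int_0^tq_w\omega_w\,ds=Z_w(t)\omega_w(t)-\int_0^tZ_w\dot\omega_w\,ds=O(\delta).
\]
Integrating over $\Omega$ and using \eqref{eq:average}, we find
\[
p(t)=y+\int_0^th(p(s))\,ds+O(\delta),\qquad t\in[0,\theta].
\]
Gr\"onwall's inequality proves (\textit{iii}).

(\textit{iv}) Here $W=\R^n$ and $\eta=\eps$. Let $\Lambda^\psi_t$ be the convolution operator of the predictor for $\psi$, and define the linear map $\alpha(w):=\Lambda^\psi_{n\tau}u_w$. Let $y,y+w\in X$ with $\|w\|\le r_0$. The analogue of \eqref{eq:super} for $\psi$, together with \eqref{eq:steer}, gives
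\[
\psi(y+w)=\psi(y)+\alpha(w)+O(\eps_\psi+\lambda\eps).
\]
Adding $O(1/\sigma_n)$ such estimates along the segment from $0$ to $x\in X$, we get
\[
\psi(x)=\psi(0)+\alpha(x)+O\big((\eps_\psi+\lambda\eps)/\sigma_n\big).
\]
Finally, $\eps+\sigma_n\le2\sigma_n$ by \eqref{eq:eta}.
\end{proof}

We now assemble these parts.

\begin{lemma}\label{lem:cascade}
For each $k\in\{0,\dots,n\}$, there is a regular cascade $\dot y=h(y)+Hu$ of order $k$ that has deviation $O(\delta_k)$ and satisfies
\[
\tilde f(x,u)-h(x)-Hu=O(\sqrt{\delta_k})\quad\text{on }X\times U.
\]
\end{lemma}
\begin{proof}
Write $\delta:=\delta_k$. If $\delta>\delta_*$, take $h=0$ and $H=0$. This is a cascade of every order, and both errors are at most~$1$. So assume $\delta\le\delta_*$. We claim that there is a cascade of order $k$ with $O(1)$-Lipschitz drift and
\begin{equation}\label{eq:short}
x(t;x^0,u)=y(t;x^0,u)+O(\delta)
\end{equation}
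for $x^0\in X_1$, $u\in\cU$, and $t\in[0,\theta]$.

For $k\ge1$, take $h$ and $H$ from Lemma~\ref{lem:parts}. Then \eqref{eq:short} follows by comparing \eqref{eq:super} with \eqref{eq:response} and using parts (\textit{ii}) and (\textit{iii}). For $k=0$, take $h=f$ and $H=0$. As in \eqref{eq:eta}, we have $\eps+\sigma_1=O(\delta)$. By \eqref{eq:super} with $x^0=0$, we have $\|\Lambda_tu\|\le\sigma_1+2\eps$ for $t\le\tau$. So \eqref{eq:short} follows from \eqref{eq:super}.

Convolving $h$ with a narrow mollifier preserves \eqref{eq:cascade} and the Lipschitz bound, and changes $h$ by at most $\delta$ uniformly. We may therefore assume that the cascade is regular.

A solution of \eqref{eq:sys} from $X$ stays in $X_1$ on $[0,1]$. Hence \eqref{eq:short} can be restarted from its states at the times $\theta,2\theta,\dots$. There are $O(1)$ restarts, and the solutions of the cascade are $O(1)$-Lipschitz in the initial state. Thus the deviation is $O(\delta)$.

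Finally, let $x^0\in X$, let $u\in U$ be constant, and let $x(\cdot)$ and $y(\cdot)$ be the two solutions from~$x^0$. For $t\le1$,
\begin{align*}
&\int_0^t\big(\tilde f(x(s),u)-h(x(s))-Hu\big)\,ds\\
&\quad=x(t)-y(t)-\int_0^t\big(h(x(s))-h(y(s))\big)\,ds,
\end{align*}
which is $O(\delta)$. The integrand on the left is $O(1)$-Lipschitz in $s$, so its value at $s=0$ is $O(\delta/t+t)$. Choose $t=\sqrt\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(\textit{i}) Lemma~\ref{lem:cascade} gives $\Delta_k=O(\delta_k)$ for all $k$, so \eqref{eq:product} follows from \eqref{eq:telescope}. By \eqref{eq:telescope}, some $k$ satisfies $\delta_k\le\eps^{1/(n+1)}$. Lemma~\ref{lem:cascade} for this $k$ provides the required cascade.

(\textit{ii}) We have $\kappa=O(\delta_0\cdots\delta_{n-1})$. By \eqref{eq:telescope},
\begin{equation}\label{eq:last}
\delta_n=\frac{\eps}{\eps+\sigma_n}=O(\eps/\kappa).
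\end{equation}
Apply Lemma~\ref{lem:cascade} with $k=n$.

(\textit{iii}) If $\delta_n\le\delta_*$, combine Lemma~\ref{lem:parts}~(\textit{iv}) with \eqref{eq:last}. Otherwise, $|\psi(x)-\psi(0)|\le\lambda R=O(\lambda\delta_n)=O(\lambda\eps/\kappa)$ on~$X$.

Undoing the rescaling gives the stated bounds. Using $\delta_n\le\eps/\sigma_n$ in place of \eqref{eq:last} gives the variant in Remark~\ref{rem:sigma}.
\end{proof}

\end{document}
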